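# Finite-size critical phenomena in sparse networks of excitatory and inhibitory neurons

Claude

*Autonomous unpublished manuscript*

**Abstract.** We derive finite-size scaling limits for a cortical model of $N$ stochastic excitatory and inhibitory neurons on a quenched directed Erdős–Rényi graph. Firing probabilities are bounded away from 0 and 1. For given rate equations, the mean degree is a sufficiently large constant, independent of $N$. At a nondegenerate saddle-node bifurcation, each graph has its own critical point, with Gaussian fluctuations of order $N^{-1/2}$, and a much narrower critical window of width $N^{-2/3}$. If the bifurcation lies on an invariant circle, the paroxysmal spikes in this window converge on the time scale $N^{1/3}$ to an explicit renewal process. At a nondegenerate supercritical Hopf bifurcation, the window has width $N^{-1/2}$. The spindle amplitude converges to a stochastic Stuart–Landau equation whose growth rate remains random as $N\to\infty$. A closed equation for the autocorrelation of one neuron gives both noise intensities exactly.

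## I. Introduction

Near a phase transition, the spontaneous activity of a neuronal network is shaped by its finite size. Rate equations locate the transition and identify the bifurcation. They do not say how wide the critical region is, how often population spikes occur in it, or whether two networks with the same connection statistics behave alike.

Lee, Lopes, Mendes and Goltsev [1] met these questions in a cortical model on a classical random graph. Their simulations show irregular paroxysmal spikes near a saddle-node bifurcation and spindles near a Hopf bifurcation. They represented finite size by white noise added to the rate equations, and proposed a scaling law with an undetermined exponent $\nu$.

Rigorous critical dynamics is known for all-to-all models [2], including models with random fields [3] and Hopf points [4]. For randomly connected neurons there are approximate theories of finite-size noise [5,6]. The competition between dynamical noise and disorder at a saddle-node has been studied heuristically [7]. Recent scaling results concern threshold cascades [8] and exchangeable populations [9]. On graphs of bounded mean degree, tree-like arguments justify limiting equations for bounded or at most logarithmic times [10,11].

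Critical dynamics takes a time polynomial in $N$, during which every neuron can influence almost every other. At a saddle-node, the drift is needed to accuracy $o(N^{-2/3})$, well below the size of its fluctuations. Inhibition destroys monotonicity, and Dobrushin's contraction condition fails at the critical point.

In the present paper we overcome these difficulties for a large fixed mean degree and nondegenerate firing probabilities. First, we find the law of the paroxysmal spikes and the lifetime of the low-activity state at its limiting point. Second, we find the law of the spindles. To our knowledge, these are the first dynamical critical limit theorems for a network with inhibition on a quenched graph of bounded mean degree. The proofs are in the appendices.

## II. Model

The excitatory and inhibitory populations $V_1,V_2$ have sizes $N_a=g_aN+O(1)$, with $g_a>0$. We put $G_{ij}=1$ if $j$ projects to $i$. For $i\ne j$ this happens independently with probability $c/N$. The graph is fixed in time.

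A configuration is $x\in\{0,1\}^N$, with activities $\rho_a(x)=N_a^{-1}\sum_{i\in V_a}x_i$. A neuron $i\in V_a$ is updated at rate $\mu_i=\mu_a>0$, according to two rules.

1. Each active presynaptic neuron independently delivers a spike with probability $p=\tilde c/c$.
2. If $k_1$ excitatory and $k_2$ inhibitory spikes arrive, the new state is 1 with probability $\theta_n(k_1,k_2)$.

The new state is therefore 1 with a probability $\varphi_n(K_i(x))$, where $K_i(x)\in\mathbb N^2$ counts active presynaptic neurons. We denote the process by $X_t$. Its initial configuration is deterministic and does not depend on $G$.

The control parameter $n$ lies in a compact interval. We assume that $\theta_n$ is smooth in $n$, with each derivative bounded uniformly in $(k_1,k_2)$, and that
$$0<\theta_*\le\theta_n\le1-\theta_* . \tag{1}$$
In Ref. [1], $n$ is the shot noise intensity and $\theta_n$ is the probability that the total input reaches threshold. The continuous-time version of that model satisfies our assumptions once an arbitrarily small probability of a random response is added.

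### A. Rate equations

The rate equations are
$$\dot\rho_a=\mu_a[\Psi(\rho,n)-\rho_a],\qquad \Psi(\rho,n)=\mathbb E\,\theta_n(k_1,k_2), \tag{2}$$
with independent Poisson variables $k_a$ of means $\tilde cg_a\rho_a$. They do not depend on $c$.

**Throughout, $\tilde c,g_a,\mu_a,\theta$ are fixed, $c\ge c_0$ is fixed, and $N\to\infty$.** The constant $c_0$ depends only on $\tilde c,g_a,\mu_a,\theta$.

### B. Critical points

Let $z_c=(\rho_c,\rho_c,n_c)$ be a steady state, with $n_c$ interior, at which the Jacobian of Eq. (2) has a simple eigenvalue $\mathrm i\omega$, $\omega\ge0$. Put $D_a=\partial\Psi/\partial\rho_a$ at $z_c$, and
$$v_a=\frac{\mu_a}{\mu_a+\mathrm i\omega},\qquad \kappa=\sum_a\frac{D_av_a}{\mu_a+\mathrm i\omega},\qquad y=\frac1\kappa\sum_a\frac{D_a(\rho_a-\rho_c)}{\mu_a+\mathrm i\omega}. \tag{3}$$
Then $\sum_aD_av_a=1$. The vector $v$ is the critical eigenvector, and $y$ is the coordinate along it.

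### C. Fluctuations of a single neuron

With derivatives taken at $z_c$, define
$$Q(C_1,C_2)=\sum_{m_1+m_2\ge1}\frac{(\partial_{\rho_1}^{m_1}\partial_{\rho_2}^{m_2}\Psi)^2}{m_1!\,m_2!}\prod_b\Big(\frac{\rho_c^2+C_b}{cg_b}\Big)^{m_b}. \tag{4}$$
The autocorrelation functions $C_a(t)$, $t\ge0$, are defined by
$$C_a(t)=\rho_c(1-\rho_c)e^{-\mu_at}+\frac{\mu_a}2\int_0^\infty\big(e^{-\mu_a|t-u|}-e^{-\mu_a(t+u)}\big)Q(C_1(u),C_2(u))\,du. \tag{5}$$
Derivatives of $\Psi$ of order $m$ in $\rho$ are at most $(2\tilde c)^m$. Hence $Q$ and its gradient are $O(1/c)$ on $[-1,1]^2$. By contraction, Eq. (5) and the equation $q=Q(q,q)$ have unique solutions with values in $[-1,1]$.

The iteration preserves the bound $|C_a(t)-q|\le e^{-\mu_*t/2}$, where $\mu_*=\min_a\mu_a$. We set
$$S_a(\omega)=2\int_0^\infty[C_a(t)-q]\cos\omega t\,dt,\qquad \sigma^2=\frac1{|\kappa|^2}\sum_a\frac{D_a^2S_a(\omega)}{g_a}. \tag{6}$$
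Both $q$ and $\sigma^2$ are positive, since
$$q=\frac{\rho_c^2}c\sum_a\frac{D_a^2}{g_a}+O(c^{-2}),\qquad S_a(\omega)=\frac{2\mu_a\rho_c(1-\rho_c)}{\mu_a^2+\omega^2}+O(c^{-1}).$$

## III. Saddle-node bifurcation

Let $\omega=0$, and assume that at $z_c$
$$\kappa>0,\qquad \alpha=\frac{\partial_n\Psi}{\kappa}>0,\qquad \beta=\frac1{2\kappa}\frac{d^2}{d\rho^2}\Psi(\rho,\rho,n_c)>0. \tag{7}$$
The second eigenvalue is $-\mu_1\mu_2\kappa<0$. At $n=n_c$, call a nonconstant trajectory of Eq. (2) *incoming* if it converges to the steady state tangentially to $(1,1)$. Exactly one trajectory leaves the steady state. If it is also incoming, the bifurcation lies on an *invariant circle*. This is the regime in which Ref. [1] observed paroxysmal spikes.

Fix a sufficiently small disc about $(\rho_c,\rho_c)$. A *spike* is the first exit of the activity from this disc after a visit to within $N^{-1/10}$ of its center. Let $T_1<T_2<\dots$ be the successive spike times, and let $T_0=0$.

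Let $\tau_\lambda$ be the passage time from $-\infty$ to $+\infty$ of the diffusion
$$dZ=(\lambda+Z^2)\,ds+dB_s. \tag{8}$$

**Theorem 1.** *Assume the setting of Sec. II and Eq. (7). Let $\rho(X_0)$ converge to a point on an incoming trajectory. There is a function $n_G$ of the graph with the following properties.*

*(a) $\sqrt N(n_G-n_c)$ converges in law to a centered Gaussian of variance*
$$s_0^2=\frac q{(\partial_n\Psi)^2}\sum_a\frac{D_a^2}{g_a}. \tag{9}$$

*(b) Fix $\lambda\in\mathbb R$ and put*
$$t_N=\Big(\frac N{\beta^2\sigma^2}\Big)^{1/3},\qquad n=n_G+\frac\lambda{\alpha\beta t_N^2}. \tag{10}$$
*Given $G$, the law of $T_1/t_N$ converges in probability to that of $\tau_\lambda$. On an invariant circle, any fixed number of intervals $(T_k-T_{k-1})/t_N$ converge jointly, in the same sense, to independent copies of $\tau_\lambda$.*

*(c) If $N^{-0.55}\le n-n_G\le N^{-0.4}$, then $T_1\sqrt{\alpha\beta(n-n_G)}\to\pi$ in probability. On an invariant circle the same holds for each later interval. If $N^{-0.55}\le n_G-n\le N^{-0.4}$, then $T_1>\exp(N^{1/20})$ with probability tending to one.*

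Equation (8) is the normal form of a noisy type I neuron. Its mean passage time is known [12]:
$$\mathbb E\tau_\lambda=\sqrt{2\pi}\int_0^\infty u^{-1/2}e^{-2\lambda u-u^3/6}\,du.$$
Thus the similarity between the network and a single excitable neuron, noted in Ref. [1], extends to the spike statistics. At a first-order transition, $T_1$ is the lifetime of the low-activity state.

The exponent $\nu$ equals $3/2$ when distances are measured from $n_G$, and 2 when they are measured from $n_c$. On an invariant circle, at exactly $n=n_c$, asymptotically half of all graphs spike regularly with a period of order $N^{1/4}$. The other half produce no spike for at least a stretched exponential time.

## IV. Supercritical Hopf bifurcation

Now let $\omega>0$. Give $y$ and $\bar y$ weight one and $n-n_c$ weight two. A substitution $\zeta=y+\mathcal P(y,\bar y,n-n_c)$, with $\mathcal P$ a polynomial whose terms have weight two or three, brings Eq. (2) to the normal form [13]
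$$\dot\zeta=[\mathrm i\omega+\alpha(n-n_c)]\zeta-\beta|\zeta|^2\zeta+(\text{terms of weight}\ge4). \tag{11}$$
In this section $\alpha$ and $\beta$ denote these complex coefficients.

**Theorem 2.** *Assume the setting of Sec. II, with $\omega>0$ and $\operatorname{Re}\beta>0$. There is a complex function $\Lambda_G$ of the graph with the following properties.*

*(a) $\Lambda_G$ converges in law to a centered Gaussian vector in $\mathbb C$ whose real part has positive variance.*

*(b) Let $n=n_c+\lambda N^{-1/2}$ and $N^{1/4}y(X_0)\to A_0$. Consider the process $N^{1/4}e^{-\mathrm i\omega t}y(X_t)$, with $t=N^{1/2}s$ and $s$ in a bounded interval. The bounded-Lipschitz distance between its law given $G$ and the law of*
$$dA=(\alpha\lambda+\Lambda_G-\beta|A|^2)A\,ds+\sigma\,dB_s,\qquad A(0)=A_0, \tag{12}$$
*tends to zero in probability. Here $B$ is an isotropic complex Brownian motion with $\mathbb E|B_s|^2=s$.*

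Critical spindles therefore have amplitude of order $N^{-1/4}$ and duration of order $N^{1/2}$. The graph shifts their growth rate by an amount comparable to the whole critical window. Their statistics are not self-averaging.

## V. Discussion

The proof cuts the macroscopic feedback loop. We replace the population activity in each neuron's input by an external signal and keep the sparse recurrent connections. The resulting open-loop network forgets its initial state quickly, even at critical parameters.

The main estimate, Proposition 2, controls discrete derivatives of its propagator up to a small power of $N$. A cavity expansion then determines its fluctuations, and we close the loop along the actual trajectory. The argument draws on semigroup gradient estimates [14], perturbed test functions [15], and Stein's method in characteristic-function form [16].

Equation (5) is a sparse counterpart of the autocorrelation equations of dynamical mean-field theory [17]. The distinction between an intrinsic exponent and one produced by sample-dependent critical points appears in Ref. [18].

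The condition $c\ge c_0$ leaves the phase diagram of Eq. (2) unrestricted, but our $c_0$ is very large. We make no claim for small $c$, for $\theta_*=0$, or for the particular degree simulated in Ref. [1]. The bifurcation conditions are hypotheses on Eq. (2), whose phase diagram was obtained numerically there.

## VI. Conclusion

Under these assumptions, the two routes to network oscillations have different finite-size scaling. At the saddle-node, the graph moves the critical point far beyond the critical window, and the spike statistics become universal after this shift is removed. At the Hopf point, disorder and dynamical noise act on the same scale, and both remain in the limit.

## Appendix A: Properties of the random graph

Constants $C$ do not depend on $c$ or $N$. We fix a small absolute constant $\epsilon>0$ and choose $c_0$ afterwards. We write $U\preceq V$, or $U=O_*(V)$, if $|U|\le N^{C_0\epsilon}V$ for large $N$, with $C_0$ absolute. Only boundedly many derivatives and estimates occur, so we may assume $C_0\epsilon<10^{-3}$ throughout.

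Suppose that, on some set of graphs, $U$ changes by at most $bm$ when $m$ columns change. It extends to all graphs with the same Lipschitz constant and bound. McDiarmid's inequality [19] gives, for the extension,
$$\mathbb P(|U-\mathbb EU|>t)\le2e^{-2t^2/(Nb^2)}. \tag{A1}$$

We allow up to four prescribed columns of $G$ to be deleted. Let $\ell=\lceil\epsilon\log N/\log c\rceil$. A neuron is *mute* if its column is deleted or it lies on a directed cycle of length at most $\ell$. The expected number of mute neurons is $\preceq1$. Let $\hat G$ be $G$ with the mute columns set to zero, and put $M_{ij}=p\hat G_{ij}+1/N$.

Let $d_i$ be the sum of the in- and out-degrees. Call $i$ *heavy* if $d_i>4c$, and *light* otherwise. Put $h_i=d_i^2$ for heavy neurons and $h_i=1$ for light ones.

A *short path* is a directed self-avoiding path $\gamma$ with $0\le m\le\ell$ edges. Put $h(\gamma)=\prod_{i\in\gamma}h_i^2$. Let $\bar w_j$ be the maximum of $2^{-m}h(\gamma)$ over short paths that have $j$ as an endpoint and contain a heavy neuron. Set $\bar w_j=0$ if there is no such path or the maximum is below 1.

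The graph is *good* if:

1. $h(\gamma)\le2^\ell$ for every short path;
2. $\sum_j\bar w_j^2\le N/c$;
3. $W_{ij}=G_{ij}-c/N$, restricted to light rows and light undeleted columns, has operator norm at most $C\sqrt c$.

The number of paths of given length from or to a neuron is at most the largest product of degrees along one of them. Condition 1 therefore bounds all degrees, and the sizes of all directed balls of radius $\ell$, by $O_*(1)$.

**Lemma 1.** *The graph is good with probability $1-O(N^{-20})$.*

*Proof.* Given that $\gamma$ is present, each degree on it is dominated by $d=2+\mathrm{Bin}(2N,c/N)$. Chernoff's bound gives $\mathbb E[d^{8\sqrt c};d>4c]\le e^{-c/10}$. Each edge affects at most two degrees, so the generalized Hölder inequality $\mathbb E\prod f_i\le\prod\|f_i\|_2$ applies [20]. Hence
$$\mathbb E[h(\gamma)^{\sqrt c};\ \gamma\text{ contains a heavy neuron}\mid\gamma\subset G]\le4^me^{-c/20}.$$
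Condition 1 fails with probability at most $N\sum_{m\le\ell}(4c)^m2^{-\ell\sqrt c}\le N^{-20}$.

Similarly,
$$\mathbb E\bar w_j^2\le\mathbb E\bar w_j^{\sqrt c}\le2e^{-c/20}\sum_m(4c\,2^{-\sqrt c})^m\le1/(2c).$$
On graphs satisfying condition 1, the ball bounds show that $\sum_j\bar w_j^2$ has Lipschitz constant $\preceq1$. Equation (A1) gives condition 2.

For condition 3 we use Theorem 2.1 of Ref. [21]. It concerns a graph on $n'$ vertices with independent edges of probabilities at most $d/n'$. With probability $1-(n')^{-20}$, removing the edges at any $10n'/d$ or fewer vertices leaves an adjacency matrix within $C(\sqrt d+\sqrt{d'})$ of the original mean, where $d'$ is the remaining maximal degree. Apply this to the bipartite graph of $G$ and both copies of the heavy neurons. By condition 2 there are at most $N/c$ heavy neurons. ∎

On a good graph, give each edge $j\to i$ of $\hat G$ the weight $h_ih_j/2$. Let $w_i$ be the largest product of weights along a walk ending at $i$, including the empty walk. Walks in $\hat G$ with at most $\ell$ edges are self-avoiding, and any $\ell$ consecutive edges have product at most 1. The maximum is thus attained on a short path, and
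$$1\le w_i\le2^\ell,\qquad \frac{w_j}{w_i}\le\frac2{h_ih_j}\ \text{ if }\hat G_{ij}=1,\qquad \sum_{j:\,w_jh_j>1}(w_jh_j)^2\le\frac Nc. \tag{A2}$$
It follows that $Mw\le Cw$. Reversing the edges gives the analogous bound for $M^T$. Therefore
$$\text{all row and column sums of }M^m\text{ are at most }2^\ell C^m. \tag{A3}$$

## Appendix B: The open-loop network

### 1. Definition

We first extend $\varphi_n$ to real arguments. Let $\mathsf S_b$ be the unit shift of $k_b$, and put $\mathsf A_b=p^{-1}\log(1-p+p\mathsf S_b)$. This operator has norm at most 3 on bounded functions. The function
$$\tilde\varphi_n(\eta)=[e^{\eta_1\mathsf A_1+\eta_2\mathsf A_2}\theta_n](0,0)$$
satisfies $\tilde\varphi_n(pK)=\varphi_n(K)$. For $\eta\ge0$ the exponential is a Markov operator times $1+O(p)$.

Compose each argument with a smooth map that is the identity on $[0,\infty)$ and is a small negative constant far to the left. Then $\tilde\varphi_n$ takes values in $[\frac34\theta_*,1-\frac34\theta_*]$ on $\mathbb R^2$, and its derivatives are bounded uniformly in $p$.

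Let $\hat x$ be $x$ with the mute coordinates set to zero. For $z=(r,n)$ with $r\in[0,1]^2$, put
$$\eta_{ib}=p\sum_{j\in V_b}W_{ij}\hat x_j+\tilde c\,\frac{N_b}Nr_b,\qquad \psi_i=\tilde\varphi_n(\eta_i)-\mathbb E'\tilde\varphi_n(\eta_i),\qquad \phi_i=\Psi(z)+\psi_i. \tag{B1}$$
Here $\mathbb E'$ replaces row $i$ by $N$ independent Bernoulli$(c/N)$ entries, with $\hat x$ held fixed.

Write $\partial_jf=f|_{x_j=1}-f|_{x_j=0}$ and $\partial_J=\prod_{j\in J}\partial_j$. The open-loop generator is
$$\mathcal L_zf=\sum_i\mu_i(\phi_i-x_i)\partial_if.$$
Both $\mathbb E'\tilde\varphi_n(\eta_i)$ and $\Psi(z)$ equal $\tilde\varphi_n(\tilde cg_1r_1,\tilde cg_2r_2)+O(p)$. Thus the flip rates $b_i=\mu_i|\phi_i-x_i|$ lie in $[1/C,C]$.

Taylor's formula and the Poisson approximation give
$$|\partial_J\partial_z^m\phi_i|\le C\prod_{j\in J}M_{ij}, \tag{B2}$$
$$\partial_j\phi_i=pW_{ij}\,\partial_b\tilde\varphi_n(\eta_i)+O(pM_{ij})\quad\text{for non-mute }j\in V_b, \tag{B3}$$
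$$|\phi_i-\varphi_n(K_i(\hat x))|\le C(|r-\rho(\hat x)|+1/N). \tag{B4}$$
In Eq. (B3) the subtracted mean contributes only $O(p/N)$, because $\mathbb E'W_{ij}=0$.

### 2. Decay of derivatives

A *control* is a deterministic continuous function $z_t$. Let $P_{s,t}f(x)$ be the corresponding expectation of $f$ at time $t$, starting from $x$ at time $s$. Define
$$|f|_k=\sum_{1\le|J|\le k}\|\partial_Jf\|_\infty,\qquad [f]_k=N\max_j\sum_{J\ni j,\,|J|\le k}\|\partial_Jf\|_\infty.$$
Then $|f|_k\le[f]_k$, and the norm $\|f\|_k=\|f\|_\infty+|f|_k$ is submultiplicative.

**Proposition 2.** *On a good graph, for every control and bounded $k$,*
$$|P_{s,t}f|_k\preceq e^{-\mu_*(t-s)/4}|f|_k,\qquad [P_{s,t}f]_k\preceq e^{-\mu_*(t-s)/4}[f]_k.$$

*Proof. Step 1: flipping one neuron.* Let $\sigma_j$ flip coordinate $j$. We claim that
$$|P_{s,t}\sigma_jf|^2\le Ch_j\Big(1+\frac1{t-s}\Big)P_{s,t}f^2. \tag{B5}$$
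Let $\nu$ be the law at time $t>s$. Put $Z=\sigma_j\nu/\nu$, $\tilde b_i=\sigma_jb_i$, and $\delta_i=\sigma_iZ-Z$. The forward equation gives
$$\frac d{dt}\nu(Z^2)=\sum_i\nu\big[2(\tilde b_i-b_i)Z\delta_i-b_i\delta_i^2\big].$$
For $i\ne j$ the bracket is at most $CM_{ij}^2Z^2$. For $i=j$ we have $\delta_j=1/Z-Z$, so it is at most $C(1+Z^2)-Z^{-2}/C$.

Since $\nu(Z)=1$, we have $\nu(Z^{-2})=\nu(Z^3)\ge\nu(Z^2)^2$. Thus $E=\nu(Z^2)\ge1$ satisfies $\dot E\le Ch_jE-E^2/C$. Integrating the resulting inequality for $1/E$ gives $E\le C(h_j+1/(t-s))$. Cauchy–Schwarz proves Eq. (B5).

*Step 2: a weighted Jacobian.* Uniformly in $x$ and $z$, the matrix
$$\mathsf T_{ij}=\mu_i\sqrt{h_j}\,\partial_j\phi_i\,w_j/w_i$$
has operator norm at most $C\sqrt p$. To see this, use Eq. (A2) on three parts.

- On edges with a heavy endpoint, $|\mathsf T_{ij}|\le Cp/(h_i\sqrt{h_j})$. These entries have row and column sums at most $Cp$.
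- On non-edges, $|\mathsf T_{ij}|\le Cw_jh_j/N$. Any matrix with this bound, supported where $w_ih_i>1$ or $w_jh_j>1$, has Hilbert–Schmidt norm at most $C/\sqrt c$.
- On pairs of light neurons, replace $w_j/w_i$ by $2\exp(-|\log(w_j/(2w_i))|)$. This changes only entries of the preceding kind. Since $e^{-|t|}$ is a characteristic function, entrywise multiplication by the new factor increases operator norms at most twofold. Equation (B3) and condition 3 give the bound $C(p\sqrt c+p)$.

*Step 3: expansion.* Let $H_J(s)=\partial_JP_{s,t}f$ for ordered $k$-tuples $J$, with $H_J=0$ if an index repeats. The product rule is
$$\partial_J(fg)=\sum_{I\subset J}\partial_If\cdot\sigma_I\partial_{J\setminus I}g.$$
For distinct indices it gives
$$-\dot H_J=\Big(\mathcal L_{z_s}-\sum_{j\in J}\mu_j\Big)H_J+\sum_{j\in J}\sigma_j\sum_i\mu_i\,\partial_j\phi_i\,H_{J[j\to i]}+E_J, \tag{B6}$$
where
$$E_J=\sum_{I\subset J,\,|I|\ge2}\sigma_I\sum_i\mu_i\,\partial_I\phi_i\,\partial_i\partial_{J\setminus I}P_{s,t}f.$$
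Drop $E_J$ for the moment. Expand the propagator of Eq. (B6) by Duhamel's formula, and let $U^{(m)}$ be the term with $m$ insertions of the middle sum. We bound it in two ways.

Taking suprema entrywise, each insertion acts as $CM^T$ on one index. By Eq. (A3), $U^{(m)}$ has norm at most $2^{k\ell}C^me^{-\mu_*(t-s)/2}$ in both norms
$$\sum_J\|H_J\|_\infty,\qquad N\max_{j_1}\sum_{j_2,\dots,j_k}\|H_J\|_\infty.$$

Alternatively, use the norm whose square is $\sup_x\sum_JH_J(x)^2\prod_{j\in J}w_j^2$. By Steps 1 and 2, an insertion propagated for a time $u$ costs $C\sqrt p\,e^{-\mu_*u}(1+u^{-1/2})$. Thus $U^{(m)}$ has norm at most $(C\sqrt p)^me^{-\mu_*(t-s)/2}$. Converting this operator bound to either preceding norm costs at most $N^{k+1}$.

A geometric mean with weights $1-\epsilon$ and $\epsilon$ now gives
$$\min\{2^{k\ell}C^m,\ N^{k+1}(C\sqrt p)^m\}\preceq(Cp^{\epsilon/2})^m.$$
This is summable for $c\ge c_0$. The homogeneous propagator therefore has norm $\preceq e^{-\mu_*(t-s)/2}$.

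By Eqs. (B2) and (A3), the two norms of $E$ are $\preceq|P_{s,t}f|_{k-1}$ and $\preceq[P_{s,t}f]_{k-1}$, respectively. Duhamel's formula and induction on $k$ finish the proof. ∎

The covariance of $f$ and $g$ at time $t$ equals $\int_s^tP_{s,u}\sum_jb_j\,\partial_jP_{u,t}f\,\partial_jP_{u,t}g\,du$. Consequently, also for $s=-\infty$,
$$\operatorname{Cov}(f,g)\preceq[f]_1|g|_1/N. \tag{B7}$$

## Appendix C: Dependence on the graph

Put $R_a=N_a^{-1}\sum_{i\in V_a}\psi_i$. A *word* is a product of boundedly many operators of three types:

1. propagators $P_{s,t}$, including $s=-\infty$;
2. derivatives $\partial_z^m\mathcal L_z$;
3. multiplication by $x_i-\rho_c$ or by $\partial_z^m\psi_i$.

On good graphs, Proposition 2 and Eq. (B2) show that words are bounded by $O_*(1)$ in the norms $\|\cdot\|_k$, with a bounded loss in $k$. Words of types 1 and 2 are likewise bounded in $[\cdot]_k$. Also $[\partial_z^mR_a]_k\preceq1$.

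On any graph, the words used below have supremum norm $O(N^4)$. Bad graphs are therefore negligible in expectations.

**Lemma 3.** *Apply a word of types 1 and 2 to $\partial_z^mR_a$, or to a fixed $f$ with $[f]_k\preceq1$. Between two good graphs differing in $m'$ columns, the result changes uniformly by $O_*(m'/N)$. For a single propagator, $[f]_1\preceq1$ suffices.*

*Proof.* The ball bounds show that only $O_*(m')$ rows and mute statuses change. Muting $j$ changes $\phi_l$ by $x_j\partial_j\phi_l$, whose norm is $\preceq M_{lj}$. Hence $\sum_l\|\phi_l-\phi_l'\|_k\preceq m'$, and
$$\|(\mathcal L_z-\mathcal L_z')f\|_k\preceq(m'/N)[f]_{k+1}.$$
The same holds for $z$-derivatives. For propagators use
$$P_{s,t}-P'_{s,t}=\int_s^tP'_{s,u}(\mathcal L-\mathcal L')P_{u,t}\,du$$
and Proposition 2. Then change the factors of the word one at a time. ∎

Let $A$ contain at most four neurons. For $B\subset A$, let $G^B$ be $G$ with the columns of $A\setminus B$ deleted. For $I\subset A\setminus B$, put
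$$\nabla_IU^B=\sum_{I'\subset I}(-1)^{|I\setminus I'|}U(G^{B\cup I'}).$$

**Lemma 4.** *For a word $O$ and a function $f$ determined by $G^B$,*
$$\mathbb E\big[\|\nabla_IO^Bf\|_k\mid G^B\big]\preceq N^{-|I|}\|f\|_{k'},$$
*where $k'$ is bounded. The expectation is restricted to the event that all $G^{B'}$ with $B'\subset B\cup I$ are good.*

*Proof.* First consider $\nabla_I\phi_l$. Call $i\in I$ *relevant* if it projects to $l$, or to a neuron from which $I$ can be reached in at most $\ell$ steps in $G^B$. Given $G^B$, these are independent events of probability $\preceq1/N$.

An irrelevant $i$ lies on no cycle of length at most $\ell$ in any $G^{B\cup I'}$. Indeed, following such a cycle from $i$ to its next visit to $I$ would show that $i$ is relevant. Restoring an irrelevant $i$ therefore changes no other mute status, and changes $\phi_l$ by $x_i\partial_i\phi_l$ with $M_{li}=1/N$.

Each $i\in I$ thus supplies a factor $O_*(1/N)$, either through its probability or through Eq. (B2). This proves $\mathbb E[\|\nabla_I\phi_l\|_k\mid G^B]\preceq N^{-|I|}$, and likewise for $z$-derivatives. The claim follows for types 2 and 3. For $\mathcal L_z$ it follows with $|f|_{k+1}$ on the right.

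For propagators, Duhamel's formula gives
$$\nabla_IP^B_{s,t}=\sum_{\emptyset\ne I'\subset I}\int_s^t(\nabla_{I\setminus I'}P^{B\cup I'}_{s,u})(\nabla_{I'}\mathcal L^B)P^B_{u,t}\,du.$$
Average over the columns in $I\setminus I'$ by induction, and then over those in $I'$. Proposition 2 makes the integral converge uniformly.

Products are treated in the same order, using
$$\nabla_I(O_1O_2)^B=\sum_{I'\subset I}(\nabla_{I\setminus I'}O_1^{B\cup I'})(\nabla_{I'}O_2^B).\qquad∎$$

We combine this lemma with *row centering*. If column $i$ is deleted, row $i$ affects neither the mute set nor the dynamics of the other neurons. By Eq. (B1), any word of types 1 and 2 applied to $\partial_z^m\psi_i$ then has mean zero over row $i$. Restoring the column costs $O_*(1/N)$. Hence, for such words and deterministic $x$,
$$\mathbb E[O\partial_z^mR_a(x)]\preceq1/N. \tag{C1}$$

## Appendix D: Fluctuations of the open-loop network

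Let $\mathcal L$, $P_t$ and $\Pi$ be the generator, semigroup and stationary expectation at $z_c$. Unless indicated otherwise, functions of $z$ are evaluated there. Put $L=\log^2N$ and
$$\mathcal R_\nu f=\int_0^Le^{-\mathrm i\nu t}(P_tf-\Pi f)\,dt.$$
The preceding lemmas allow $\mathcal R_\nu$ as a factor of type 1. By Proposition 2,
$$(\mathcal L-\mathrm i\nu)\mathcal R_\nu f=\Pi f-f, \tag{D1}$$
up to an error smaller than any power of $N$. We omit such errors.

Write $\partial_v=\sum_av_a\partial_{r_a}$. For $i\in V_a$ define
$$\xi_i=\Pi\psi_i,\qquad \chi_i=v_a\Pi\big[\partial_v\psi_i+(\partial_v\mathcal L)\mathcal R_\omega\psi_i\big].$$
Let $\Sigma_{ik}(t)$ be the stationary covariance of $x_i(0)$ and $x_k(t)$, given $G$.

### 1. Single neurons

**Lemma 5.** *Uniformly in $t\ge0$, in $L^2$,*
$$N_a^{-1}\sum_{i\in V_a}\Sigma_{ii}(t)=C_a(t)-q+O_*(N^{-1/2}).$$
*The average over $V_a$ of each quadratic monomial in $\xi_i,\operatorname{Re}\chi_i,\operatorname{Im}\chi_i$ converges in $L^1$ to a constant. For $\xi_i^2$ the limit is $q$.*

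*Proof.* For small complex $\delta$, run the control $r_t=(\rho_c,\rho_c)+2\operatorname{Re}(\delta ve^{\mathrm i\omega t})$, $n=n_c$, from time $-\infty$. Put
$$\bar\rho_a(t)=\int_{-\infty}^t\mu_ae^{-\mu_a(t-u)}\Psi(z_u)\,du.$$
Since $\sum_aD_av_a=1$, we have $\bar\rho(t)=r_t+O(|\delta|^2)$. Two applications of Duhamel's formula give
$$\xi_i^\delta:=\mathbb E[x_i(0)\mid G]-\bar\rho_a(0)=\xi_i+2\operatorname{Re}(\delta\chi_i)+O_*(|\delta|^2). \tag{D2}$$

Let $x,x'$ be either the same stationary process, or two conditionally independent processes on $G$ with parameters $\delta,\delta'$. Their activities and overlaps
$$o_b=N_b^{-1}\sum_{j\in V_b}x_j(t)x_j'(t')$$
are within $O_*(N^{-1/2})$ of their means in $L^2$. To see this for $o_b$, freeze one factor, taking the earlier one in the case of a single process. The overlap then has $[\cdot]_1\le C$. Its conditional mean, as a function of the frozen configuration, has $[\cdot]_1\preceq1$ by Proposition 2. Equation (B7) bounds the fluctuations given $G$. Lemma 3, applied to each of the two expectations, and Eq. (A1) bound the fluctuations due to $G$. By Eq. (C1), the mean activities are $\bar\rho+O_*(1/N)$.

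For $i\in V_a$, let
$$c_a(t,t')=\mathbb E[(x_i(t)-\bar\rho_a(t))(x_i'(t')-\bar\rho_a'(t'))].$$
Delete column $i$, at a cost $O_*(1/N)$, and condition on the other neurons. Up to $O_*(1/N)$ in total variation, the input counts $(K_b,K_b')$ at two times are bivariate Poisson with covariance $cg_bo_b$.

The row average of $\psi_i\psi_i'$ is then a smooth function $\tilde Q$ of the controls, activities and overlaps. It vanishes at $o=0$. Its derivative in $o_b$ is $cg_b$ times the mean product of two increments of size $O(p)$. Thus $\tilde Q$ and $\partial_o\tilde Q$ are $O(p)$.

At $z_c$, with both activities equal to $\rho_c$, we have $\tilde Q=Q(o_1-\rho_c^2,o_2-\rho_c^2)$. This follows by expanding the factor $\exp[cg_bo_b(u-1)(u'-1)]$ of the bivariate Poisson generating function.

For independent processes we obtain
$$c_a(t,t')=\int_{-\infty}^t\!\int_{-\infty}^{t'}\mu_a^2e^{-\mu_a(t-u)-\mu_a(t'-u')}\,\tilde Q\,du'\,du+O_*(N^{-1/2}), \tag{D3}$$
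where $\tilde Q$ is evaluated at $o_b=\bar\rho_b(u)\bar\rho_b'(u')+c_b(u,u')$. Without the error, this is a contraction on a small ball of bounded functions. It depends smoothly on $(\delta,\delta')$, and so does its fixed point. At $\delta=\delta'=0$ the fixed point is $q$.

The average of $\xi_i^\delta\xi_i^{\delta'}$ is the conditional mean of a centered overlap. It is therefore within $O_*(N^{-1/2})$ of this smooth function of $(\delta,\delta')$. Difference quotients with real and imaginary steps $N^{-1/8}$, together with Eq. (D2), prove the assertions about monomials.

For a single stationary process, the neuron's own randomness adds a constant multiple of $e^{-\mu_a|t-t'|}$ to Eq. (D3). The constant is fixed by $c_a(0,0)=\rho_c(1-\rho_c)+O_*(1/N)$. The result is Eq. (5), with uniform error $O_*(N^{-1/2})$. Contraction gives $c_a(0,t)=C_a(t)+O_*(N^{-1/2})$. Subtracting the overlap of independent processes proves the first assertion. ∎

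### 2. Noise intensity

Define the force on the critical mode, the corrected mode, and its noise intensity by
$$F=\frac1\kappa\sum_aD_av_aR_a,\qquad Y=y+\mathcal R_\omega F,\qquad \Gamma=N\sum_ib_i|\partial_iY|^2.$$

**Lemma 6.** *$\Pi\Gamma\to\sigma^2$ in probability.*

*Proof.* Equations (3) and (D1) give
$$(\mathcal L-\mathrm i\omega)Y=-\kappa^{-1}\sum_aD_a\rho_a+\text{const}.$$
Using $\Pi\Gamma=-2N\operatorname{Re}\Pi(\bar Y\mathcal LY)$, we find
$$\Pi\Gamma=\frac{2N}{|\kappa|^2}\int_0^L\cos\omega t\sum_{a,b}\frac{D_aD_b}{N_aN_b}\sum_{i\in V_a,\,k\in V_b}\Sigma_{ik}(t)\,dt.$$
By Lemma 5, the terms with $i=k$ converge to $\sigma^2$.

For $i\ne k$ and $i'\ne k'$, the product $\Sigma_{ik}\Sigma_{i'k'}$ is a combination of words applied to 1. Let $A$ be the set of indices occurring exactly once. If the column of some $j\in A$ is deleted, the product has mean zero. Indeed, given the other neurons, the mean of $x_j-\rho_c$ is a time average of $\psi_j$, and row centering applies.

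The mean of the product therefore equals the mean of its $\nabla_A$ difference, which is $\preceq N^{-|A|}$ by Lemma 4. There are $O(N^4)$ terms with $|A|=4$ and $O(N^3)$ with $|A|=2$. The remaining terms total $O_*(N)$, because Eq. (B7) with $f=\sum_i\pm x_i$ gives $\sum_i|\Sigma_{ik}|\preceq1$.

The off-diagonal part of $\Pi\Gamma$ is thus $O_*(N^{-1/2})$ in $L^2$. ∎

### 3. Sample-to-sample fluctuations

**Lemma 7.** *Let $U_i$ be a real linear combination of $\xi_i,\operatorname{Re}\chi_i,\operatorname{Im}\chi_i$, with coefficients depending only on the population of $i$. Then $S=N^{-1/2}\sum_iU_i$ converges in law to a centered Gaussian of variance $\lim N^{-1}\sum_iU_i^2$.*

*Proof.* A superscript in parentheses lists deleted columns. We omit the corresponding summands from $S$. On good graphs $U_i\preceq1$, and Lemma 3 gives $S-S^{(i)}\preceq N^{-1/2}$.

Row centering gives $\mathbb E[U_i^{(i)}e^{\mathrm itS^{(i)}}]=0$, and Lemma 4 gives $\mathbb E|U_i-U_i^{(i)}|\preceq1/N$. Hence, for bounded $t$,
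$$\mathbb E[U_ie^{\mathrm itS}]=\frac{\mathrm it}{\sqrt N}\,\mathbb E\Big[U_i^{(i)}\Big(U_i+\sum_{k\ne i}(U_k-U_k^{(i)})\Big)e^{\mathrm itS^{(i)}}\Big]+O_*(N^{-1}).$$
Compare the expectation for index $k$ with
$$\mathbb E\big[U_i^{(ik)}(U_k^{(k)}-U_k^{(ik)})e^{\mathrm itS^{(ik)}}\big],$$
which vanishes by centering of row $k$. There are three errors.

- Replacing the middle factor costs $O_*(N^{-2})$, by Lemma 4 with $I=\{i,k\}$.
- Replacing the first factor then costs $O_*(N^{-2})$. Given $G^{(ik)}$, the two differences depend on different columns, and each has conditional absolute mean $O_*(1/N)$.
- Replacing the exponential costs $O_*(N^{-3/2})$.

Summing over $i$ and $k$ yields
$$\frac d{dt}\mathbb Ee^{\mathrm itS}=-t\,\mathbb E\Big[e^{\mathrm itS}\,\frac1N\sum_iU_i^2\Big]+O_*(N^{-1/2}).$$
Lemma 5 and integration in $t$ complete the proof. ∎

## Appendix E: Closing the loop

We return to the actual process, with generator $\mathcal G$, and put $z_t=(\rho(X_t),n)$. With probability $1-o(1)$, the graph is good and has $O_*(1)$ mute neurons. Equation (B4) then gives
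$$\mathcal Gf(x)-\mathcal L_zf(x)\preceq[f]_1\big(|z-(\rho(x),n)|+1/N\big). \tag{E1}$$

A *force observable* is obtained from $\partial_z^mR_a$ by at most four operators $\partial_z^{m'}\mathcal L_z$ or $\mathcal R_\nu$. Here $|m|,|m'|\le2$, $\nu\in\{0,\omega,2\omega\}$, and the points $z$ are arbitrary. Put $\Delta=N^{-0.39}$ and $t_{\max}=\exp(N^{1/20})$.

**Proposition 8.** *For graphs in a set of probability $1-o(1)$, and uniformly in $n$, the following hold up to time $t_{\max}$ with conditional probability $1-o(1)$.*

*(i) Every force observable satisfies $|f(X_t)|\le\Delta$ and $\Pi f\preceq N^{-1/2}$.*

*(ii) On each unit time interval, $\rho(X_t)$ follows Eq. (2) within $C\Delta$.*

*(iii) For $t\ge L$,*
$$\Gamma(X_t)-\Pi\Gamma\preceq\Delta+\sup_{t-L\le s\le t}|z_s-z_c|.$$
*The same holds for $\Gamma'=N\sum_ib_i(\partial_iY)^2$.*

*Proof.* Consider piecewise linear controls on intervals of length at most $L$, with knots spaced $N^{-1/5}$ apart. Round their values, their durations and the parameters of force observables to a grid of mesh $1/N$. Rounding costs $O_*(1/N)$, and there are at most $\exp(N^{1/5}\log^4N)$ choices.

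Lemma 3 and Eqs. (A1) and (C1) show that, with probability $1-o(1)$,
$$|P_{0,t}f(X_0)|\le N^{-0.395} \tag{E2}$$
for all these choices at once. Each failure probability on good graphs is at most $\exp(-N^{0.205})$. The bound on $\Pi f$ follows in the same way, with only polynomially many choices.

A martingale with jumps at most $b$ and predictable variation at most $V$ exceeds $u$ in absolute value with probability at most $2\exp[-u^2/(2V+2bu)]$ [22]. For observables with $[\cdot]_1\preceq1$, on an interval of length $L$, both $b$ and $V$ are $O_*(1/N)$. We may thus assume that all martingale increments below are $O(N^{-0.395})$, simultaneously for all choices and all grid times up to $t_{\max}$.

Both $\rho_a$ and $\mathcal G\rho_a$ have $[\cdot]_1\preceq1$. Dynkin's formula, applied to each, shows that $\rho(X_s)$ is linear between consecutive knots up to $O(N^{-0.395})$. So on $[t_0,t]$, where $t_0=\max(t-L,0)$, one of our controls $\tilde z$ is this close to $z_s$. For its propagator,
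$$f(X_t)=P_{t_0,t}f(X_{t_0})+\int_{t_0}^t(\mathcal G-\mathcal L_{\tilde z_s})P_{s,t}f(X_s)\,ds+\text{martingale}. \tag{E3}$$
If $t_0>0$, Proposition 2 lets us replace $X_{t_0}$ by $X_0$. Equations (E1) and (E2) now give (i) at grid times, and Dynkin's formula extends it to all times.

Statement (ii) follows from $\mathcal L_z\rho_a=\mu_a(\Psi-\rho_a+R_a)$. Finally, $[Y]_2\preceq1$ implies $[\Gamma]_1,[\Gamma']_1\preceq1$. Equation (E3) with the constant control $z_c$ gives (iii). ∎

Below we stop the process when any of these bounds fails. We also use the martingale central limit theorem [15, Theorem 7.1.4]: uniformly vanishing jumps and predictable covariations converging to a linear function of time imply convergence to Brownian motion.

## Appendix F: Dynamics near the saddle-node bifurcation

*Proof of Theorem 1.* Set $n_G=n_c-\Pi F/\alpha$. Since
$$\Pi F=\frac1\kappa\sum_a\frac{D_a}{N_a}\sum_{i\in V_a}\xi_i,$$
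part (a) follows from Lemmas 5 and 7.

*Approach and departure.* Here $|n-n_c|\le\Delta$ with probability $1-o(1)$, so Proposition 8(ii) applies to the flow at $n_c$. Straightening its center manifold and strong stable foliation [23] gives coordinates $(\tilde y,\tilde y_\perp)$, tangent to the eigencoordinates $(y,y_\perp)$. In them, $\dot{\tilde y}=\beta\tilde y^2+O(|\tilde y|^3)$, and $\tilde y_\perp$ contracts exponentially.

In bounded time the activity enters this chart with $\tilde y<0$. After a further time $L$, it satisfies $|y_\perp|\le C(y^2+\Delta)$ as long as it stays in the chart. While $|\tilde y|\ge N^{-1/6}/2$, the increment of $\tilde y$ per unit time is comparable to $\tilde y^2\gg\Delta$.

Consequently, $y$ reaches $-N^{-1/6}$ in time $O(N^{1/6})$ and does not then fall below $-2N^{-1/6}$ within the chart. Once it reaches $N^{-1/6}$, a spike follows in time $O(N^{1/6})$, within $O(\Delta)$ of the outgoing trajectory. On an invariant circle, this trajectory leads back to the starting situation in bounded time. It remains to time the passage through $|y|\le2N^{-1/6}$.

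*Reduced equation.* Equations (D1) and (E1) give
$$\mathcal GY=\frac1\kappa\Big[\Psi(z)-\sum_aD_a\rho_a\Big]+\Pi F+\big[F_z-F+(\mathcal L_z-\mathcal L)\mathcal R_0F\big]+O_*(N^{-1}),$$
where $z=z_t$. By Proposition 8(i), the last bracket is $O(|z-z_c|\Delta)$, and $Y-y=O(\Delta)$. The first bracket has no term linear in the activities. In the inner region we therefore have
$$\mathcal GY=\alpha(n-n_G)+\beta Y^2+O(|Y|^3+|Y|\Delta+\Delta^2).$$
The error is $o(Y^2+N^{-2/3})$, because $\Delta=o(N^{-1/3})$.

Put $Z(s)=\beta t_NY(X_{t_Ns})$ and $\lambda=\alpha\beta t_N^2(n-n_G)$. Lemma 6 and Proposition 8(iii) yield
$$dZ=[\lambda+Z^2+o(1+Z^2)]\,ds+d\mathcal M,\qquad d\langle\mathcal M\rangle=(1+o(1))\,ds. \tag{F1}$$
The errors are uniform, and the jumps are $O_*(N^{-2/3})$.

*Part (b).* Fix a large $K$. For $|Z|\ge K/2$, the process $-1/Z$ has drift in $[1/2,2]$ and variance rate $O(K^{-4})$. By Doob's inequality, the passages from the entrance to $-K$, and from $K$ to the exit, take time $O(1/K)$ with probability $1-O(K^{-3})$.

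Between these passages, the martingale central limit theorem and Gronwall's inequality give convergence to Eq. (8), after localization. The limit does not explode to $-\infty$, and its hitting time of $K$ is almost surely a continuous functional. Letting $K\to\infty$ gives $\tau_\lambda$.

The argument applies conditionally on the past at each entrance time. Hence the limiting intervals are independent.

*Part (c).* If $\lambda\to+\infty$, divide $Z$ by $\sqrt\lambda$ and multiply time by $\sqrt\lambda$. The same argument applies with limiting equation $\dot Z=1+Z^2$, whose passage time is $\pi$. The condition $n-n_G\le N^{-0.4}$ ensures that the rescaled inner region exhausts the line and that the outer times are negligible.

In the other case, $\lambda\le-N^{0.11}$. By Eq. (F1), $e^Z$ is a supermartingale while $|Z|\le|\lambda|^{1/2}/2$. After an upcrossing of 0, the chance of leaving this interval at its upper end is at most $2\exp(-N^{0.055}/2)$. The expected number of upcrossings is at most the expected number of jumps, $CNt_{\max}$. The product of these bounds tends to zero. ∎

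## Appendix G: Dynamics near the Hopf bifurcation

*Proof of Theorem 2(b).* Stop the process when $|y|$ exceeds $KN^{-1/4}$. By Eq. (E1), the drift of $\zeta$ is the right side of Eq. (11) plus
$$(1+\partial_y\mathcal P)F_z+(\partial_{\bar y}\mathcal P)\bar F_z+O_*(N^{-1}).$$
Set $\hat A=e^{-\mathrm i\omega t}(\zeta+\mathcal R_\omega F)$. Expand in $z-z_c$, using $\rho_a-\rho_c=2\operatorname{Re}(yv_a)$. Proposition 8(i) applies to the Taylor coefficients and remainders, so Eq. (D1) gives
$$d\hat A=\Big[(\alpha(n-n_c)-\beta|\hat A|^2)\hat A+e^{-\mathrm i\omega t}\Pi F+\hat AH+\overline{\hat A}\,e^{-2\mathrm i\omega t}H'+O(\Delta^2)\Big]dt+d\mathcal M. \tag{G1}$$
Here $H$ and $H'$ are fixed linear combinations of force observables, evaluated at $X_t$, and
$$H=\partial_vF+(\partial_v\mathcal L)\mathcal R_\omega F+\mathcal P_{yy}(0)F+\mathcal P_{y\bar y}(0)\bar F.$$
Define $\Lambda_G=\sqrt N\,\Pi H$.

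We may neglect terms whose integrals over times $O(N^{1/2})$ are $o(N^{-1/4})$. This disposes of $O(\Delta^2)$ and $e^{-\mathrm i\omega t}\Pi F$.

For the fluctuating terms, take
$$U=\mathcal R_0H\qquad\text{or}\qquad U=e^{-2\mathrm i\omega t}\Big(\mathcal R_{2\omega}H'+\frac{\Pi H'}{2\mathrm i\omega}\Big).$$
In both cases $U=O(\Delta)$ along the trajectory. Its drift is $\Pi H-H$ or $-e^{-2\mathrm i\omega t}H'$, respectively, up to $O(N^{-1/4}\Delta)$.

Integrate by parts against $\hat A$ or its conjugate. The drift of $\hat A$ is $O_*(N^{-1/2})$, and all martingales have variance rates $O_*(N^{-1})$. Thus the boundary, drift, martingale and covariation terms are all $O_*(\Delta)$ in probability. We may therefore replace $H$ by $\Pi H$ and drop $H'$ in Eq. (G1).

The jumps of $\zeta+\mathcal R_\omega F$ equal those of $Y$ up to $O(N^{-5/4})$. By Lemma 6 and Proposition 8(iii), the rescaled martingale satisfies $\langle\mathcal M,\overline{\mathcal M}\rangle_s\to\sigma^2s$. Also $\langle\mathcal M,\mathcal M\rangle_s\to0$, because $e^{-2\mathrm i\omega t}\Pi\Gamma'$ averages out and $|\Pi\Gamma'|\le\Pi\Gamma$. It therefore converges to $\sigma B$.

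Part (a) below makes $\Lambda_G$ tight. Gronwall's inequality gives Eq. (12) up to the stopping time. Since $\operatorname{Re}\beta>0$, its solution does not explode, and we may let $K\to\infty$. Finally, $\hat A-e^{-\mathrm i\omega t}y=O(\Delta)$.

*Proof of Theorem 2(a).* For some complex constants $e_a$,
$$\Pi H=\sum_a\frac1{N_a}\sum_{i\in V_a}\Big(\frac{D_a}\kappa\chi_i+e_a\xi_i\Big).$$
Lemma 7 gives the Gaussian limit. It remains to show that its real part is nondegenerate.

Consider a neuron $i\in V_a$ with $(m_1,m_2)$ presynaptic neurons, none of which has inputs. For each fixed $(m_1,m_2)$, this event has positive limiting probability.

Use the control of Lemma 5 with $|\delta|=N^{-1/8}$. The activities are within $O_*(|\delta|^2)$ of $r_t$ in mean. By Eq. (B4), the mean state of $i$ is, up to an error of that order,
$$u(m_1,m_2)=\mathbb E\,\theta_{n_c}\big(\mathrm{Bin}(m_1,p\theta_{n_c}(0,0)),\ \mathrm{Bin}(m_2,p\theta_{n_c}(0,0))\big).$$
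This value does not depend on $\delta$. Equation (D2) then gives $\xi_i\to u(m_1,m_2)-\rho_c$ and $\chi_i\to-v_a$ in probability.

The function $u$ is not constant, since the binomial transform is invertible and $\theta_{n_c}$ is not constant. If the limiting variance were zero, Lemma 7 would therefore force $\operatorname{Re}e_a=0$ and $\operatorname{Re}(D_av_a/\kappa)=0$ for both populations.

The numbers $D_1v_1$ and $D_2v_2$ would then be real multiples of $\mathrm i\kappa$. Their sum is 1, so both would be real. Neither $v_a$ is real, so $D_1=D_2=0$, contradicting $\sum_aD_av_a=1$. ∎

## References

[1] K.-E. Lee, M. A. Lopes, J. F. F. Mendes, and A. V. Goltsev, Phys. Rev. E **89**, 012701 (2014); arXiv:1310.4232.

[2] D. A. Dawson, J. Stat. Phys. **31**, 29 (1983).

[3] F. Collet and P. Dai Pra, *The role of disorder in the dynamics of critical fluctuations of mean field models*, arXiv:1111.3587.

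[4] P. Dai Pra and D. Tovazzi, Stoch. Process. Appl. **129**, 1060 (2019).

[5] N. Brunel and V. Hakim, Neural Comput. **11**, 1621 (1999).

[6] N. E. Greven, J. Ranft, and T. Schwalger, *How random connectivity shapes the fluctuating dynamics of finite-size neural populations*, arXiv:2412.16111.

[7] M. Iwata and S. Sasa, J. Phys. A **42**, 075005 (2009); H. Ohta and S. Sasa, arXiv:0912.4790.

[8] B. Y. S. Ishikawa and J. F. Fontanari, arXiv:2608.20555.

[9] R. Kojima, K. Hosoda, H. Suto, and H. Yamada, arXiv:2611.02396.

[10] B. Derrida, E. Gardner, and A. Zippelius, Europhys. Lett. **4**, 167 (1987).

[11] D. Lacker, K. Ramanan, and R. Wu, *Local weak convergence for sparse networks of interacting processes*, arXiv:1904.02585.

[12] B. Lindner, A. Longtin, and A. Bulsara, Neural Comput. **15**, 1761 (2003).

[13] Yu. A. Kuznetsov, *Elements of Applied Bifurcation Theory* (Springer, 1998), Ch. 3.

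[14] D. Bakry, I. Gentil, and M. Ledoux, *Analysis and Geometry of Markov Diffusion Operators* (Springer, 2014).

[15] S. N. Ethier and T. G. Kurtz, *Markov Processes: Characterization and Convergence* (Wiley, 1986).

[16] A. N. Tikhomirov, Theory Probab. Appl. **25**, 790 (1980).

[17] H. Sompolinsky, A. Crisanti, and H. J. Sommers, Phys. Rev. Lett. **61**, 259 (1988); C. van Vreeswijk and H. Sompolinsky, Neural Comput. **10**, 1321 (1998).

[18] F. Pázmándi, R. T. Scalettar, and G. T. Zimányi, Phys. Rev. Lett. **79**, 5130 (1997).

[19] C. McDiarmid, in *Surveys in Combinatorics* (Cambridge University Press, 1989), p. 148.

[20] H. Finner, Ann. Probab. **20**, 1893 (1992).

[21] C. M. Le, E. Levina, and R. Vershynin, Random Struct. Algorithms **51**, 538 (2017); arXiv:1506.00669.

[22] S. van de Geer, Ann. Statist. **23**, 1779 (1995).

[23] L. P. Shilnikov, A. L. Shilnikov, D. V. Turaev, and L. O. Chua, *Methods of Qualitative Theory in Nonlinear Dynamics, Part I* (World Scientific, 1998), Ch. 5.
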